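# A Lower Bound for Clustered Federated Learning Based on Predetermined Nonnegative Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract:** In iterative clustered federated learning, every client joins, in every round, the model with the smallest loss on a fresh local sample. The CFL-MGD algorithm adds heavy-ball momentum to this scheme, but its round bound remains linear in the condition number $\kappa$. We study all gradient-averaging methods whose steps are predetermined nonnegative combinations of past gradients, including Nesterov's method with any nonnegative schedule. Let $N$ be the per-round sample size divided by a noise-to-separation ratio. Suppose that such a method halves the error of a noiseless problem within $c\kappa/(N^4\log^{10}\kappa)$ rounds. We construct five clusters, with smooth strongly convex population losses and bounded variance, on which it loses a cluster within that time. This happens with high probability when there are enough clients, even from a start arbitrarily close to the optimum. Conversely, suppose that $N\gtrsim\log\kappa$ and that the losses obey a similarity condition, which our construction satisfies. With enough clients, a damped Nesterov method then keeps all five clusters and halves the noiseless error in $O(\sqrt\kappa+\kappa\log\kappa/N)$ rounds. In this class, a speed-up by a power of $\kappa$ that preserves the clustering is therefore possible exactly when $N$ is at least a power of $\kappa$.

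**Keywords:** acceleration; clusters; federated learning; lower bound; momentum

## 1. Introduction

Clustered federated learning (FL) handles heterogeneous data by training one model for each group of similar clients. The groups are unknown, so IFCA [2] and the related method of [3] alternate between two steps. Each client selects the model that best fits its data, and each model takes a gradient step on the clients that selected it.

Reference [1] replaced the gradient step with Polyak's momentum [4] and called the result CFL-MGD. For $L$-smooth and $\mu$-strongly convex losses, its Theorem 1 uses a number of rounds proportional to $\kappa=L/\mu$. Heavy-ball momentum with constant parameters cannot accelerate on such losses even with exact gradients [5]. The obvious remedy is Nesterov's momentum [6], which suggests that about $\sqrt\kappa$ rounds should suffice.

However, each broadcast model has two roles. It is the point at which gradients are computed, and it is also the classifier that decides who computes them. A few clients choose wrongly in every round. We show that fast momentum can accumulate these mistakes until the model no longer attracts its own cluster.

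Our contributions concern gradient averaging with full participation, re-sampling and many clients:

- We prove a lower bound of $\tilde\Omega(\kappa/N^4)$ rounds for every method with predetermined nonnegative coefficients that keeps the clustering (Theorem 1). The method may use any number of momentum buffers.
- Under a similarity condition and for $N\gtrsim\log\kappa$, we prove an upper bound of $\tilde O(\sqrt\kappa+\kappa/N)$ rounds (Theorem 2). The two bounds agree up to logarithms when $N$ is polylogarithmic.
- For the CFL-MGD recursion, we show that a tuning that never loses a cluster needs $\Omega(\kappa/N)$ rounds, even on quadratic population losses (Theorem 3).

Table 1 collects the notation.

**Table 1.** Notation.

| Symbol | Definition |
|---|---|
| $m$, $P$ | numbers of clients and clusters |
| $l_p$, $l$ | fraction of clients in cluster $p$, and $\min_p l_p$ |
| $\phi_p$, $\chi_p^*$ | population loss of cluster $p$ and its minimizer |
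| $\psi_p$ | excess loss $\phi_p-\phi_p(\chi_p^*)$ |
| $\Delta$, $G$ | smallest distance between minimizers, and $G=\mu\Delta^2$ |
| $n'$, $\sigma^2$ | per-round sample size, and variance bound for the loss |
| $N$ | normalized sample size $n'G^2/\sigma^2$ |

Section 2 reviews earlier work, and Sections 3 and 4 describe the model and the algorithms. Section 5 contains the main results. Section 6 treats CFL-MGD, and Section 7 concludes.

## 2. Related Work

### 2.1. FL and Data Heterogeneity

References [1,2] give upper bounds from a warm start, and Reference [7] develops an alternative based on successive refinement of the clusters. Reference [8] studies collapse from initializations at which all clients prefer one model. In our construction the initial models classify almost every client correctly. Reference [9] shows that heavy-ball momentum does not remove the effect of heterogeneity under cyclic participation. We know of no earlier lower bound that rules out Nesterov acceleration in clustered FL.

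### 2.2. Momentum Method

Reference [5] rules out acceleration of the heavy-ball method with constant parameters, and Reference [10] gives a lower bound for heavy-ball schedules. Both use exact gradients, so neither can apply to Nesterov's method. Reference [13] gives lower bounds under relative gradient errors.

The closest work is by Devolder, Glineur and Nesterov. They proved that fast first-order methods must accumulate the errors of an inexact oracle [11], and they designed methods that trade speed for robustness [12]. Their lower bound covers more algorithms than ours, but its oracle answers with subgradients of a nonsmooth function. The errors available to us are much more restricted. They are small multiples of the gradients of four fixed smooth convex functions, and they must arise from i.i.d. data with bounded variance.

We borrow three ideas. Pushing along a new coordinate at each stage goes back to Nemirovski and Yudin [14]. We build one loss from the interpolation inequalities of Taylor, Hendrickx and Glineur [15]. The control of individual iterates in Theorem 2 adapts the suffix-averaging argument of Shamir and Zhang [16]. The main new ingredient is the multi-scale construction in Lemmas 2 and 3.

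## 3. Preliminaries

There are $m$ clients in $P$ unknown clusters. Clients in cluster $p$ hold i.i.d. data from a distribution $D_p$. The loss at a data point $y$ is $f(\chi;y)$, and

$$\phi_p(\chi)=\mathbb E_{y\sim D_p}f(\chi;y),\qquad \chi\in\mathbb R^d .$$

As in the analyses of [1,2], all clients participate and the data are re-sampled. In each round, a client uses $n'$ fresh points to select a model and another $n'$ fresh points to compute a gradient. Limits $m\to\infty$ keep the distributions, the fractions $l_p$ and the algorithm fixed. The letters $c$ and $C$ denote positive absolute constants.

## 4. Nonnegative Momentum Algorithms

A *nonnegative momentum method* is given by coefficients $c_{t,s}\ge0$ for $0\le s\le t$, with $c_{t,t}>0$. They may depend on $L,\mu,\sigma,\Delta$ and $n'$, but they are fixed before the instance is chosen.

> **Algorithm 1.** Clustered FL with nonnegative momentum.
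>
> For $t=0,1,2,\dots$:
> 1. The server broadcasts $\chi_1^{(t)},\dots,\chi_P^{(t)}$.
> 2. Each client $i$ selects a model with the smallest empirical loss. It returns the index of that model and an empirical gradient $g_i$ at that model.
> 3. For each $p$, the server sets
> $$g_p^{(t)}=\frac1m\sum_{i\text{ selects }p}g_i,\qquad \chi_p^{(t+1)}=\chi_p^{(t)}-\sum_{s\le t}c_{t,s}\,g_p^{(s)}.$$

IFCA has $c_{t,s}=\eta\mathbf 1\{s=t\}$. The CFL-MGD recursion analyzed in [1, Equation (32)], which has one buffer per model, has $c_{t,s}=\eta\beta^{t-s}$. Nesterov's method is

$$x_{t+1}=\chi^{(t)}-\eta_t g^{(t)},\qquad \chi^{(t+1)}=x_{t+1}+\beta_t(x_{t+1}-x_t),\qquad x_0=\chi^{(0)}. \tag{1}$$

By induction, it belongs to the class for all $\eta_t>0$ and $\beta_t\ge0$. This includes scheduled restarts.

We measure speed on one easy problem. Take five equal clusters with noiseless losses $\frac\mu2\|\chi-\chi_p^*\|^2$ and correct assignments. The initial error is then multiplied by $\varrho_t$, where

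$$\varrho_0=1,\qquad \varrho_{t+1}=\varrho_t-\frac\mu5\sum_{s\le t}c_{t,s}\varrho_s .$$

**Definition 1.** The *halving time* of a method is the first $T$ with $\varrho_T\le1/2$. A run *loses cluster $p$ at time $t$* if $\phi_p(\chi_q^{(t)})<\phi_p(\chi_p^{(t)})$ for some $q\ne p$.

Any guarantee that noiseless errors halve within $T$ rounds implies a halving time of at most $T$. The proofs in [1,2] rely on no cluster ever being lost.

## 5. Theoretical Guarantees

**Assumption 1** (Smoothness). Every $\phi_p$ is $L$-smooth.

**Assumption 2** (Strong convexity). Every $\phi_p$ is $\mu$-strongly convex.

**Assumption 3** (Boundedness). Under every $D_p$ and at every $\chi$, the variance of $f(\chi;y)$ is at most $\sigma^2$, where $\sigma>0$. The gradient $\nabla f(\chi;y)$ is unbiased and has variance at most $v^2<\infty$.

**Assumption 4** (Initialization). $\psi_p(\chi_p^{(0)})\le G/32$ for all $p$.

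**Assumption 5** (Similarity). For some $K\ge1$, we have $\psi_q\le K(G+\psi_p)$ on $\mathbb R^d$ for all $p,q$.

Assumptions 1–3 are taken from [1]. Assumption 4 follows from the initial radius $\frac14\sqrt{\mu/L}\,\Delta$ used there. Assumption 5 is additional. The upper bound needs it, and imposing it makes the lower bound stronger.

We call an instance *standard* if it has five equal clusters and satisfies Assumptions 1–5 with $K=36$ and the given $L,\mu,\sigma,\Delta,n'$.

**Theorem 1.** *Let $\kappa\ge16$ and $N\ge1$. Suppose that a nonnegative momentum method has halving time*

$$T\le \frac{c\,\kappa}{N^4\log^{10}\kappa}. \tag{2}$$

*Then there are a standard instance and a time $t^*\le T$ such that, with probability tending to one as $m\to\infty$, cluster 1 is lost at time $t^*$ and $\psi_1(\chi_1^{(t^*)})>G$. The initial models can be taken arbitrarily close to the minimizers.*

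**Theorem 2.** *Let Assumptions 1–5 hold, and put $\tilde\kappa=\kappa/l$. Choose $\theta\in[\tilde\kappa^{-1/2},1]$, let $T_0=\lceil10\theta\tilde\kappa\rceil$, and suppose that*

$$\Phi:=\frac{2^{19}KP\ln(30\tilde\kappa)}{\theta\, l\,N}\le\frac1{32}.$$

*Run (1) with $\eta_t=1/L$ and $\beta_t=1-\theta$. For every fixed $T$, with probability tending to one as $m\to\infty$, no cluster is lost up to time $T$, and*

$$\psi_p(\chi_p^{(t)})\le 2^{1-\lfloor t/T_0\rfloor}\psi_p(\chi_p^{(0)})+\Phi G\qquad\text{for all }p\text{ and all }t\le T. \tag{3}$$

Theorems 1 and 2 are proved in Appendices B and C.

Call a method with halving time $T$ *reliable* if, on every standard instance, the probability of losing a cluster by time $T$ tends to zero as $m\to\infty$. Let $T^*$ be the least halving time of a reliable nonnegative momentum method.

**Corollary 1.** *If $\kappa\ge16$ and $N\ge C\log\kappa$, then*

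$$\frac{c\,\kappa}{N^4\log^{10}\kappa}\le T^*\le C\Big(\sqrt\kappa+\frac{\kappa\log\kappa}{N}\Big).$$

**Proof of Corollary 1.** The lower bound is Theorem 1. For the upper bound, take $\theta=\max\{(5\kappa)^{-1/2},\,C'\log\kappa/N\}$ with a large constant $C'$. The method is reliable by Theorem 2.

The noiseless problem is deterministic and satisfies Assumption 3 for every $\sigma>0$. Letting $\sigma\to0$ in (3), with $\theta$ fixed, gives $\varrho_{3T_0}^2\le1/4$. Hence $T^*\le3T_0$. □

**Remark 1.** Assumption 4 of [1] asks for $N\gtrsim P$. At any constant or polylogarithmic $N$, Theorem 1 shows that a reliable method cannot improve on $\kappa$ rounds by more than logarithmic factors. The proof in [1] also uses its condition (A38), which makes $N$ polynomial in $\kappa$. Under Assumption 5 with constant $K$, Theorem 2 needs only logarithmic $N$.

**Remark 2.** In our instance the dimension may grow with $T$, the individual losses $f(\cdot\,;y)$ need not be convex, and $v$ may be large. Reference [1] permits all three, and $v$ enters its error bound only through terms that vanish as $m\to\infty$.

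The construction works as follows. Misassigned clients from two clusters shake model 1 along fixed directions. The responses at about $\log\kappa$ different curvatures form a *tag* that distinguishes different periods of the run. Because the tags are far apart, the convex loss of a third cluster can push along a new direction in each selected period. These pushes add up to an excess loss proportional to $\kappa/T$. A fourth cluster keeps the misassigned fraction constant.

For the lower bounds, we multiply all losses by $8/L$ and all coefficients by $L/8$. This leaves the trajectories, $\kappa$ and $N$ unchanged. We may thus assume $L=8$ and $\mu=8/\kappa\le1/2$. Put

$$\varepsilon=\frac1{6000N},\qquad h_{t,s}=\frac{1}{5(1-3\varepsilon)}\sum_{r=s}^{t-1}c_{r,s},\qquad A(s,t)=\sum_{r=s}^{t-1}h_{t,r}.$$

The numbers $h_{t,s}$ are nonnegative and nondecreasing in $t$. Hence $A(s,t)$ is nondecreasing as the interval $[s,t)$ grows, and

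$$A(s,t)\ge A(s,r)+A(r,t)\qquad(s\le r\le t). \tag{4}$$

For $\lambda\ge0$, set $R^\lambda_{t,s}=0$ if $s\ge t$, and otherwise

$$R^\lambda_{t,s}=h_{t,s}-\lambda\sum_{s<r<t}h_{t,r}R^\lambda_{r,s}. \tag{5}$$

In matrix form, $R^\lambda=(I+\lambda H)^{-1}H$ with $H=(h_{t,s})$. The scalar recursion $y^t=y^0-\sum_{s<t}h_{t,s}(\lambda y^s-u_s)$ therefore has the solution

$$y^t=\Pi_t(\lambda)\,y^0+\sum_sR^\lambda_{t,s}u_s,\qquad \Pi_t(\lambda)=1-\lambda\sum_sR^\lambda_{t,s}. \tag{6}$$

**Lemma 1.** *If $s<t$ and $\lambda A(s+1,t)\le1/2$, then $h_{t,s}/2\le R^\lambda_{t,s}\le h_{t,s}$. Moreover, the halving time $T$ satisfies $A(0,T)\ge1/(2\mu)$.*

**Proof of Lemma 1.** By induction on $t$, we have $0\le R^\lambda_{r,s}\le h_{r,s}\le h_{t,s}$ for $s<r<t$. The term subtracted in (5) thus lies between $0$ and $\lambda A(s+1,t)h_{t,s}$, which proves the first claim.

Next, $\varrho_T=\Pi_T((1-3\varepsilon)\mu)$. If $A(0,T)<1/(2\mu)$, the first claim gives $\varrho_T\ge1-\mu A(0,T)>1/2$, a contradiction. □

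For an integer $1\le k\le\log_2(1/\mu)$, let $\lambda_i=2^{1-i}\in[2\mu,1]$ for $i\in[k]$. Given inputs $u,u'\in[0,1]^T$, indexed by $0,\dots,T-1$, define the tags

$$z^t(u)=\Big(\lambda_i\sum_sR^{\lambda_i}_{t,s}u_s\Big)_{i\in[k]},\qquad Z^t=\big(z^t(u),z^t(u')\big).$$

In Lemmas 2 and 3 we assume $T\le\kappa$ and take $k=\lfloor\log_2(1/\mu)\rfloor$. The $\lambda_i$ are then all the powers of two in $[2\mu,1]$. We also put

$$b=\lceil\log_2\kappa\rceil+1,\qquad \Lambda=(64b)^2,\qquad \rho=\frac1{b\Lambda}.$$

Attach independent variables $\xi_I$, uniform on $[0,1]$, to the dyadic integer intervals $I\subseteq[0,T)$, and let

$$u_s=\frac1b\sum_{I\ni s}\xi_I. \tag{7}$$

There are at most $b$ dyadic lengths, so $u_s\in[0,1]$. Every subinterval of $[0,T)$ is a disjoint union of at most $2b$ dyadic intervals.

**Lemma 2.** *Let $s<t\le T$ and $1/2\le a\le\min\{A(s,t),1/(4\mu)\}$. For the input (7),*

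$$\mathbb P\big(\|z^t(u)-z^s(u)\|\le\rho\big)\le\frac1{2\sqrt a}.$$

**Proof of Lemma 2.** We first select a decreasing sequence of curvatures, starting from $\lambda^{(1)}=1$. Given $\lambda^{(j)}$ with $1/(2\lambda^{(j)})\le a$, let $r_j$ be the largest $r$ with $A(r,t)\ge1/(2\lambda^{(j)})$. Then $r_j\ge s$. Put $A_j=A(r_j,t)$.

If $2\Lambda A_j>a$, stop and set $J=j$. Otherwise, let $\lambda^{(j+1)}$ be the power of two with

$$\Lambda A_j\le\frac1{2\lambda^{(j+1)}}<2\Lambda A_j\le a .$$

This number lies in $[2\mu,1]$, so it is one of the $\lambda_i$. The construction gives

$$A_1\ge\tfrac12,\qquad A_{j+1}\ge\Lambda A_j,\qquad A_J>\frac a{2\Lambda}. \tag{8}$$

Choose a dyadic interval $I_j\subseteq[r_j,t)$ with $\sum_{r\in I_j}h_{t,r}\ge A_j/(2b)$. This sum is at most $A_j$, and $\Lambda>2b$, so the intervals $I_j$ are distinct. Let

$$X_{ij}=\lambda^{(i)}\sum_{r\in I_j}R^{\lambda^{(i)}}_{t,r}.$$

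For $i\ge j$, the maximality of $r_j$ lets us apply Lemma 1 to every term. Hence

$$X_{jj}\ge\frac{\lambda^{(j)}A_j}{4b},\qquad 0\le X_{ij}\le\lambda^{(i)}A_j\le\tfrac12\Lambda^{j-i}\quad(i>j).$$

In particular, $\sum_{j<i}X_{ij}\le1/\Lambda$. We will need no bound on the entries with $i<j$.

Condition on all variables except $\xi_{I_1},\dots,\xi_{I_J}$. This fixes $z^s(u)$, because each $I_j$ lies in $[s,t)$. The coordinate of $b(z^t-z^s)$ with curvature $\lambda^{(i)}$ equals $\zeta_i+\sum_jX_{ij}\xi_{I_j}$ for a constant $\zeta_i$. The event in the lemma therefore implies

$$\Big|\zeta_i+\sum_{j\ge i}X_{ij}\xi_{I_j}\Big|\le\frac2\Lambda\qquad\text{for all }i\in[J].$$

Reveal $\xi_{I_J},\dots,\xi_{I_1}$ in this order. Each $\xi_{I_i}$ must fall in an interval, determined by the variables already revealed, of length at most

$$\frac4{\Lambda X_{ii}}\le\frac{16b}{\Lambda\lambda^{(i)}A_i}.$$

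For $i=1$ this is $16b/(\Lambda A_1)$. For $i\ge2$ it is at most $64bA_{i-1}/A_i\le\sqrt{A_{i-1}/A_i}$. By (8), the product of these bounds is at most

$$\frac{16b}{\Lambda\sqrt{A_1A_J}}\le\frac{32b}{\sqrt{\Lambda a}}=\frac1{2\sqrt a}.\qquad\square$$

**Lemma 3.** *Suppose that $A(0,T)\ge1/(2\mu)$. There are inputs $u,u'\in[0,1]^T$ and disjoint sets $S_1,\dots,S_J\subseteq[0,T)$ with the following properties:*

1. *$A(s+1,T)<1/(4\mu)$ for every $s\in\bigcup_jS_j$.*
2. *$\sum_{s\in S_j}h_{t,s}\le b$ for every $t\in S_j$.*
3. *$\|Z^t-Z^s\|>\rho$ whenever $s$ and $t$ lie in different sets.*
4. *$\sum_j\big(\sum_{s\in S_j}h_{T,s}\big)^2\ge1/(128\mu^2b^2T)$.*

**Proof of Lemma 3.** Let $s_0$ be the largest $s$ with $A(s,T)\ge1/(4\mu)$. We use only times in $[s_0,T)$, which gives property 1. Give time $s$ the weight $h_{T,s}$. The total weight is at least $1/(4\mu)$.

Cut $[s_0,T)$ into blocks $[t_j,t_{j+1})$. Here $t_1=s_0$, and $t_{j+1}$ is the first $t$ with $A(t_j,t)\ge b$, or $T$ if there is no earlier such time. Each set $S_j$ will lie inside one block, which gives property 2.

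For some power of two $\nu$, the blocks with size in $[\nu,2\nu)$ have total weight at least $1/(4\mu b)$. There are at most $T/\nu$ of them. Number them in order and split them into families by their residue modulo $\nu+1$. If the nonempty families have weights $W_i$ and contain $J_i$ blocks, the Cauchy–Schwarz inequality gives

$$\sum_i\frac{W_i^2}{J_i}\ge\frac{\nu}{16\mu^2b^2T}.$$

Since $\nu+1\le2\nu$, some family has weight $W$ and $J$ blocks with $W^2/J\ge1/(32\mu^2b^2T)$. We keep only this family.

Draw $u$ and $u'$ independently according to (7). Fix a time $t$ in the family, and let $s$ lie in the $i$-th preceding block of the family. At least $i\nu$ complete blocks lie between $s$ and $t$. By (4),

$$i\nu b\le A(s+1,t)<\frac1{4\mu}.$$

Applying Lemma 2 to both inputs gives $\mathbb P(\|Z^t-Z^s\|\le\rho)\le1/(4i\nu b)$.

Delete $t$ if this event occurs for some $s$ in an earlier block of the family. The probability of deletion is at most

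$$\sum_{i\le T}\frac{2\nu}{4i\nu b}\le\frac{1+\ln T}{2b}\le\frac12 .$$

For some outcome, the surviving times thus have weight at least $W/2$. Let $S_j$ be the survivors in the $j$-th block of the family. Property 3 holds by construction. The sum in property 4 is at least $W^2/(4J)$ by the Cauchy–Schwarz inequality. □

The last lemma turns inputs and sets into a learning problem. It allows any horizon $T$ and any admissible $k$.

**Lemma 4.** *Let $u,u'\in[0,1]^T$, let $S_1,\dots,S_J\subseteq[0,T)$ be disjoint, and let $M>0$. Put $x_j^t=-\varepsilon M\sum_{s\in S_j}R^\mu_{t,s}$. Suppose that, for some $\Gamma\le G$:*

- *(a) $x_j^t\le0$ for all $j$ and all $t\le T$;*
- *(b) $4M|x_j^t|+2M^2\le\Gamma$ for all $t\in S_j$;*
- *(c) $\varepsilon^2G\|Z^t-Z^s\|^2/k\ge\Gamma$ whenever $s$ and $t$ lie in different sets;*
- *(d) $\varepsilon^2G\|Z^T\|^2/k+\frac\mu2\|x^T\|^2>G$.*

*Then the conclusion of Theorem 1 holds for some $t^*\le T$, in dimension $5+2k+J$. If $J=0$, the population losses can be taken quadratic with a common Hessian.*

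Appendix A contains the proof.

## 6. Example and Analysis

For CFL-MGD, resonance alone gives a stronger bound. It holds on quadratics, where heavy-ball momentum does accelerate with exact gradients.

**Theorem 3.** *Let $\kappa\ge16$, $N\ge1$ and $c_{t,s}=\eta\beta^{t-s}$, with $\eta>0$ and $0\le\beta<1$. Suppose that the halving time satisfies $T<\kappa/(192000N)$. Then there is a standard instance in $\mathbb R^7$, with quadratic population losses, on which a cluster is lost with probability tending to one as $m\to\infty$. The loss occurs at a fixed time, which may exceed $T$.*

**Proof of Theorem 3.** Let $\eta'=\eta/(5(1-3\varepsilon))$. Since $h_{t,s}\le\eta'/(1-\beta)$, Lemma 1 gives

$$\frac{\eta'}{1-\beta}\ge\frac{\kappa}{16T}>\frac2\varepsilon .$$

The method is time-invariant, so $R^1_{t,s}=a_{t-s}$, where

$$\big(1-(1+\beta-\eta')w+\beta w^2\big)\sum_{j\ge1}a_jw^j=\eta'w .$$

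If $\sum_j|a_j|$ is finite, this identity holds for $|w|\le1$. The first factor then has no zero in $[-1,0]$, which forces $\eta'<2(1+\beta)$. Choose $\vartheta$ with $(1+\beta)\cos\vartheta=1+\beta-\eta'$. At $w=e^{i\vartheta}$, the first factor has modulus $(1-\beta)|\sin\vartheta|$. Whether or not the sum is finite, we obtain

$$\sum_j|a_j|\ge\frac{\eta'}{1-\beta}>\frac2\varepsilon.$$

For some horizon $T'$, either the positive or the negative terms among $a_1,\dots,a_{T'}$ have absolute sum greater than $1/\varepsilon$. Let $u$ be the indicator of the corresponding times, and let $u'=0$, $k=1$ and $J=0$. Then $\|Z^{T'}\|>1/\varepsilon$, and Lemma 4 applies. □

A tuning of CFL-MGD that never loses a cluster therefore uses

$$2n'T\ \ge\ c\,\frac{\kappa\,\sigma^2}{\mu^2\Delta^4}$$

samples per client during one halving time. This bound does not depend on $\eta$, $\beta$ or $n'$.

## 7. Conclusions

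We have shown that repeated cluster selection limits acceleration for all gradient-averaging methods with predetermined nonnegative coefficients. On standard instances with $C\log\kappa\le N\le\kappa^{o(1)}$, the best reliable halving time is $\kappa^{1-o(1)}$. To reach $O(\sqrt\kappa)$ rounds, $N\ge\kappa^{1/8-o(1)}$ is necessary and $N\gtrsim\sqrt\kappa\log\kappa$ is sufficient. The exact exponent remains open. The lower bound does not cover negative or data-dependent coefficients, several local steps, or methods that freeze the assignments. It also does not exclude recovery after a cluster has been lost.

## Appendix A. Proof of Lemma 4

**The nominal trajectory.** Let $Q(\chi)=\frac12\langle\chi,D\chi\rangle$, where the diagonal matrix $D$ has the following entries.

| Coordinates | Number | Entries of $D$ |
|---|---|---|
| label, with basis $\mathbf e_2,\dots,\mathbf e_5$ | $4$ | $2\mu$ |
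| clock | $1$ | $\lambda_0\in[\mu,1]$ |
| two tag groups | $2k$ | $\lambda_1,\dots,\lambda_k$ in each group |
| drift | $J$ | $\mu$ |

Let $\mathbf c$ and $\mathbf c'$ have entries $\sqrt{2G/(k\lambda_i)}$ on the first and second tag group, respectively, and zeros elsewhere. Set

$$\chi_1^*=0,\quad\chi_2^*=\Delta\mathbf e_2+\mathbf c,\quad\chi_3^*=\Delta\mathbf e_3+\mathbf c',\quad\chi_4^*=2\Delta\mathbf e_4,\quad\chi_5^*=\Delta\mathbf e_5 .$$

The smallest distance between these points is $\Delta$. The values of $Q$ at them are $0,2G,2G,4G,G$.

Let $S=\bigcup_jS_j$. Define nonnegative weights with sum one by

$$w_1=1-3\varepsilon,\quad w_2(t)=\varepsilon u_t,\quad w_3(t)=\varepsilon u'_t,\quad w_4(t)=\varepsilon\mathbf 1_S(t),\quad w_5(t)=3\varepsilon-\sum_{q=2}^4w_q(t).$$

For $t\in S_j$, let $\mathbf n_t$ be $M$ times the $j$-th drift basis vector. For $t\notin S$, let $\mathbf n_t=0$. Let $\chi^0$ have a small clock coordinate $\tau>0$ and zeros elsewhere, and define

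$$\chi^t=\chi^0-\sum_{s<t}h_{t,s}\Big[\sum_qw_q(s)D(\chi^s-\chi_q^*)+\varepsilon\mathbf n_s\Big]. \tag{A1}$$

By (6), the drift part of $\chi^t$ is $x^t$ and its clock coordinate is $\tau\Pi_t(\lambda_0)$. Each tag coordinate is $\varepsilon\sqrt{2G/(k\lambda_i)}$ times the corresponding entry of $Z^t$. Condition (d) thus gives $Q(\chi^T)>G$.

The polynomials $\Pi_t$ satisfy $\Pi_t(0)=1$ and $\Pi_t'(0)=-A(0,t)$. They are distinct because $c_{t,t}>0$. Choose $\lambda_0$ so that the values $\Pi_t(\lambda_0)$, $t\le T$, are distinct and nonzero. The points $\chi^t$ then differ from each other and from all $\chi_q^*$.

Choose $\tau$ arbitrarily small with $Q(\chi^t)\ne G$ for all $t\le T$; this excludes finitely many values. Let $t^*$ be the first time with $Q(\chi^{t^*})>G$. The triangle inequality for $\sqrt Q$ gives

$$Q(\chi^t-\chi_q^*)\le9G\quad(t<t^*),\qquad Q(\chi_p^*-\chi_q^*)\le6G, \tag{A2}$$

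where the second bound uses the disjoint supports of the $\chi_q^*$.

**The loss of cluster 4.** Put $B=D-\mu I$ and $\tilde Q(\chi)=\frac12\langle\chi-\chi_4^*,B(\chi-\chi_4^*)\rangle$. Consider the indices $t\in S\cap[0,t^*)$ and one extra index $\star$, with $\chi^\star=\chi_4^*$ and $\mathbf n_\star=0$. Prescribe the values and gradients

$$f_t=\tilde Q(\chi^t)+\langle\mathbf n_t,\chi^t\rangle,\qquad \gamma_t=\nabla\tilde Q(\chi^t)+\mathbf n_t .$$

We claim that all these indices satisfy

$$f_t-f_s-\langle\gamma_s,\chi^t-\chi^s\rangle-\tfrac14\|\gamma_t-\gamma_s\|^2\ge0. \tag{A3}$$

Write $\mathbf d=\chi^t-\chi^s$. We have $0\preceq B\preceq I$, and $B$ vanishes on the drift coordinates. The left side of (A3) is therefore at least

$$\tfrac14\langle\mathbf d,B\mathbf d\rangle+\langle\mathbf n_t-\mathbf n_s,\chi^t\rangle-\tfrac14\|\mathbf n_t-\mathbf n_s\|^2 .$$

This is nonnegative if $\mathbf n_t=\mathbf n_s$. Otherwise, (a) and (b) show that it is at least $\frac14(\langle\mathbf d,B\mathbf d\rangle-\Gamma)$. There are two cases.

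- If $s$ and $t$ lie in different sets, then $\lambda_i-\mu\ge\lambda_i/2$ and (c) give $\langle\mathbf d,B\mathbf d\rangle\ge\Gamma$.
- If one index is $\star$, the other point has $Q<G$, so its label part has norm below $\Delta$. The label part of $\mathbf d$ then has norm above $\Delta$, and $\langle\mathbf d,B\mathbf d\rangle\ge G\ge\Gamma$.

This proves (A3). Now define

$$\ell_s(\chi)=f_s+\langle\gamma_s,\chi-\chi^s\rangle+\tfrac14\|\gamma_s\|^2,\qquad \tilde F(\chi)=\min_{\chi'}\Big\{\max_s\ell_s(\chi')+\|\chi'-\chi\|^2\Big\}.$$

As a Moreau envelope, $\tilde F$ is convex and $2$-smooth. Inequality (A3) says that $\ell_t$ attains the maximum at $\chi'=\chi^t-\gamma_t/2$. This point therefore solves the minimization for $\chi=\chi^t$, which gives $\tilde F(\chi^t)=f_t$ and $\nabla\tilde F(\chi^t)=\gamma_t$.

Taking $s=\star$ in (A3) gives $\frac14\|\gamma_t\|^2\le f_t\le9G$. At every point with nonpositive drift coordinates, convexity of $\tilde Q$ then yields

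$$\tilde F\le\max_s\ell_s\le\tilde Q+9G. \tag{A4}$$

Set $F_4=\tilde F+\frac\mu2\|\cdot-\chi_4^*\|^2$, and set $F_q=Q(\cdot-\chi_q^*)$ for $q\ne4$. Each $F_q$ is $\mu$-strongly convex and $4$-smooth, with minimum value zero at $\chi_q^*$. For $s<t^*$, the bracket in (A1) equals $\sum_qw_q(s)\nabla F_q(\chi^s)$.

**Similarity.** Let $\mathcal C$ be the convex hull of the five minimizers and the points $\chi^t$ with $t<t^*$. By (A2), (A4) and convexity, $F_q\le18G$ on $\mathcal C$. Define

$$\phi_q=F_q+\Omega,\qquad \Omega=2\operatorname{dist}(\cdot,\mathcal C)^2 .$$

The function $\Omega$ is convex and $4$-smooth, and it vanishes on $\mathcal C$ together with its gradient. Assumptions 1 and 2 therefore hold with $L=8$.

Any nonnegative $L'$-smooth function $F$ satisfies $\|\nabla F\|^2\le2L'F$, and hence

$$F(\chi)\le2F(\chi')+L'\|\chi-\chi'\|^2. \tag{A5}$$

Taking $\chi'$ to be the projection of $\chi$ onto $\mathcal C$ gives $\psi_q\le36G+3\Omega\le36G+3\psi_p$. This proves Assumption 5.

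If $J=0$, we instead take $\phi_q=Q(\cdot-\chi_q^*)$ for all $q$. Then (A2) gives $\psi_q\le2\psi_p+12G$.

**The data.** For $t<t^*$, choose a smooth function $\Theta_t$ with values in $[0,1]$ that equals one near $\chi^t$. Take the supports compact, pairwise disjoint, and away from the minimizers.

A data point of cluster $q$ is $y=(q,U,\varsigma)$, where $U$ is uniform on $[0,1]$ and $\varsigma$ is an independent uniform sign. Its loss is

$$f(\chi;y)=\phi_q(\chi)+19Gn'\,\varsigma\sum_{t<t^*}\Theta_t(\chi)\,\mathbf 1\{U<p_{q,t}\},\qquad p_{1,t}=0 .$$

Suppose that the five models are close to $(\chi^t,\chi_2^*,\dots,\chi_5^*)$ for some $t<t^*$. Every client of cluster 1 selects model 1, since $Q(\chi^t)<G$.

For a client of cluster $q\ge2$, let $Y$ be the sum of $\varsigma\mathbf 1\{U<p_{q,t}\}$ over its $n'$ selection points. Its empirical loss at model 1 is the population loss plus $19GY$, and its other empirical losses are exact. Since $0<\phi_q(\chi^t)\le18G$, it selects model 1 if $Y\le-1$ and model $q$ otherwise.

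The probability of $Y\le-1$ is continuous in $p_{q,t}$ and vanishes at zero. At $p_{q,t}=16\varepsilon/n'$ it is at least $8\varepsilon(1-16\varepsilon)\ge4\varepsilon$. We can thus choose $p_{q,t}\le16\varepsilon/n'$ so that it equals $w_q(t)/(1-3\varepsilon)$.

The variance of the loss is at most

$$(19Gn')^2\cdot\frac{16\varepsilon}{n'}=5776\,\varepsilon n'G^2\le\sigma^2 .$$

The gradient noise is centered and bounded, so Assumption 3 holds. Near the nominal points and the minimizers, the gradient noise is zero. Assumption 4 holds for small $\tau$.

**The actual run.** Start from $(\chi^0,\chi_2^*,\dots,\chi_5^*)$. Suppose that the models at all times $s\le t<t^*$ converge in probability to $(\chi^s,\chi_2^*,\dots,\chi_5^*)$ as $m\to\infty$. The law of large numbers gives

$$g_1^{(t)}\to\frac1{5(1-3\varepsilon)}\sum_qw_q(t)\nabla\phi_q(\chi^t),\qquad g_q^{(t)}\to0\quad(q\ge2).$$

By (A1), the convergence extends to time $t+1$, and hence by induction to $t^*$. Finally, $\phi_1(\chi^{t^*})>G=\phi_1(\chi_5^*)$. Continuity of $\phi_1$ completes the proof. □

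## Appendix B. Proof of Theorem 1

For a small enough $c$, inequality (2) implies $T<\varepsilon^4\kappa/(2^{37}b^{10})$. In particular, $T\le\kappa$. Lemma 1 gives $A(0,T)\ge1/(2\mu)$, so we may take the inputs and sets of Lemma 3. Put

$$M^2=\frac{\varepsilon^2G\rho^2}{b^2},\qquad \Gamma=bM^2\le G .$$

We check the conditions of Lemma 4. Property 1 and Lemma 1 give $h_{t,s}/2\le R^\mu_{t,s}\le h_{t,s}$ for all $s\in\bigcup_jS_j$ and $t\le T$. This proves (a).

For $t\in S_j$, property 2 gives $|x_j^t|\le\varepsilon Mb$. Since $4\varepsilon b+2\le b$, condition (b) follows. Property 3 and $k\le b$ give (c).

Finally, use property 4, together with $\mu=8/\kappa$ and $\rho=2^{-12}b^{-3}$:

$$\frac\mu2\|x^T\|^2\ge\frac\mu2\cdot\frac{\varepsilon^2M^2}{4}\cdot\frac1{128\mu^2b^2T}=\frac{\varepsilon^4\kappa}{2^{37}b^{10}T}\,G>G .$$

This proves (d), and Lemma 4 gives the theorem. □

## Appendix C. Proof of Theorem 2

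Call a round *regular* if $\psi_p(\chi_p^{(t)})\le G/10$ for all $p$. Round zero is regular.

**Assignments.** In a regular round, each model is within $\Delta/\sqrt5$ of its minimizer. For $q\ne p$, strong convexity gives

$$\phi_q(\chi_p^{(t)})-\phi_q(\chi_q^{(t)})\ge\tfrac12\big(1-5^{-1/2}\big)^2G-\tfrac1{10}G\ge\tfrac1{20}G .$$

So no cluster is lost. A difference of two empirical losses has variance at most $4\sigma^2/n'$. By Chebyshev's inequality, each client errs with probability at most $1600P/N$.

Put $\alpha=3200P/N$. Let $\zeta_p$ be the deviation of $g_p^{(t)}$ from its mean given the past and the assignments. By the Hoeffding and Markov inequalities, outside an event of conditional probability at most

$$e^{-m\alpha^2/2}+\frac{Pv^2}{mn'\alpha^2\mu^2\Delta^2},$$

at most $\alpha m$ clients err and $\|\zeta_p\|\le\alpha\mu\Delta$ for all $p$. The probability of such an exception in some regular round up to $T$ tends to zero. We assume from now on that none occurs.

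Suppose that all rounds before $t_1\le T$ are regular. We will prove (3) for $t\le t_1$. Its right side is at most $3G/32<G/10$, so round $t_1$ is also regular, and induction finishes the proof.

**One step.** Fix $p$, and write $\Psi=l_p\psi_p$ and $\chi_t=\chi_p^{(t)}$. Let $a_q$ be the fraction of all clients that belong to cluster $q$ and select $p$ in round $t<t_1$. Then $g_p^{(t)}=\nabla F(\chi_t)$, where

$$F=\sum_qa_q\psi_q+\langle\zeta_p,\cdot-\chi_p^*\rangle$$

is convex and $L$-smooth. Assumption 5 and the inequality $\mu\Delta\|\chi-\chi_p^*\|\le G/2+\psi_p(\chi)$ give

$$|F-\Psi|\le2\alpha K(G+\psi_p). \tag{A6}$$

The bound on $\Phi$ implies $\alpha K\le l/10$. Since $F(x_{t+1})\le F(\chi_t)$, inequality (A6) gives $0.8\,\psi_p(x_{t+1})\le0.52\,G$. All the $x_t$ with $t\le t_1$ thus lie in the convex set $\{\psi_p\le G\}$. On this set, $|F-\Psi|\le\delta/2$, where $\delta=8\alpha KG$.

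Let $r_t=x_t+(\chi_t-x_t)/\theta$. By (1), $x_{t+1}=(1-\theta)x_t+\theta r_{t+1}$. Smoothness and convexity give, for every $w$,

$$F(x_{t+1})\le F(w)+\tfrac L2\big(\|\chi_t-w\|^2-\|x_{t+1}-w\|^2\big).$$

Take $w=(1-\theta)x_t+\theta z$ with $\psi_p(z)\le G$, and write $\Psi_t=\Psi(x_t)$. We obtain

$$\Psi_{t+1}\le(1-\theta)\Psi_t+\theta\Psi(z)+\tfrac{L\theta^2}2\big(\|r_t-z\|^2-\|r_{t+1}-z\|^2\big)+\delta. \tag{A7}$$

Define $V_t=\frac L2\|\chi_t-x_t\|^2$ and $E_t=\Psi_t+V_t$. The choice $z=x_t$ and the inequality $(1+\theta)(1-\theta)^2\le1$ give

$$E_{t+1}+\theta V_{t+1}\le E_t+\delta. \tag{A8}$$

Sum (A7) and (A8) over $s\le t<\tau$, where $\tau=s+j\le t_1$:

$$\theta\sum_{t=s+1}^\tau E_t+(E_\tau-E_s)+(1-\theta)(\Psi_\tau-\Psi_s)\le\theta j\Psi(z)+\tfrac{L\theta^2}2\|r_s-z\|^2+2j\delta. \tag{A9}$$

**Growth within a window.** Consider a window that starts at $s_0$, has at most $T_0$ steps, and ends by $t_1$. Let $\tau$ maximize $E_t$ in this window, and put $d_t=E_\tau-E_t\ge0$.

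If $\tau>s_0$, then (A8) gives $V_\tau\le\delta/\theta$. For $s_0\le s<\tau$, take $z=x_s$ in (A9). Use $\Psi_\tau\ge E_\tau-\delta/\theta$ and

$$(\theta j+1-\theta)\Psi_s+V_s\le(\theta j+1-\theta)E_s.$$

This yields

$$(\theta j+2-\theta)d_s\le\theta\sum_{t=s+1}^\tau d_t+2j\delta+\frac\delta\theta,\qquad\text{and so}\qquad d_s\le\bar d_j+\frac{2\delta}\theta,$$

where $\bar d_j$ is the average of $d_{\tau-j+1},\dots,d_\tau$.

We have $\bar d_1=0$, and the last inequality gives $\bar d_{j+1}\le\bar d_j+2\delta/(\theta(j+1))$. Hence $d_{s_0}\le(2\delta/\theta)(1+\ln T_0)$. Throughout the window,

$$E_t\le E_{s_0}+\bar\delta,\qquad \bar\delta=\frac{2\delta}\theta\ln(30\tilde\kappa). \tag{A10}$$

This also holds trivially if $\tau=s_0$.

**Contraction.** Take $z=\chi_p^*$ in (A9). Strong convexity gives $\frac{L\theta^2}2\|r_s-\chi_p^*\|^2\le2V_s+2\theta^2\tilde\kappa\Psi_s$. Since $\theta^2\tilde\kappa\ge1$,

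$$\theta\sum_{t=s+1}^{s+j}E_t\le5\theta^2\tilde\kappa E_s+2j\delta .$$

For $j=T_0$, some term of the sum is at most $E_s/2+2\delta/\theta$. Applying (A10) from that time gives $E_{s+T_0}\le E_s/2+2\bar\delta$. Iterating, and using (A10) once more,

$$E_t\le2^{-\lfloor t/T_0\rfloor}E_0+5\bar\delta\qquad(t\le t_1).$$

By (A5), $\Psi(\chi_t)\le2E_t$. Since $E_0=l_p\psi_p(\chi_p^{(0)})$ and $10\bar\delta/l\le\Phi G$, inequality (3) follows. □
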